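\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\R{\mathbb R}\def\C{\mathbb C}\def\E{\mathbb E}
\def\cB{\mathcal B}\def\cF{\mathcal F}\def\cG{\mathcal G}
\def\cH{\mathcal H}\def\cP{\mathcal P}\def\cS{\mathcal S}

\begin{document}

\title{\bf Hautus criteria for closed-loop assignment, flatness and Brunovsk\'y forms of discrete-time linear systems with scalar multiplicative noise}
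\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
This paper develops a feedback structure theory for discrete-time linear systems with $n$ states, $m$ nonredundant inputs and one scalar noise multiplying both the state and the control.
The main result is a stochastic Rosenbrock theorem.
Under a Hautus-type rank condition at two frequencies, a pair of drift and noise matrices is similar to a closed loop of the system exactly when none of its common eigenspaces has dimension greater than $m-n$.
The condition requires $2m\ge3n$.
In that range it is also necessary for this description to hold over $\C$, and it is generic when $2m\ge3n+2$.
For arbitrary $m$, a fixed pair can be assigned to a generic system if and only if $m>n$ and the pair is observable from $m-n$ outputs.
We also show that linear flatness is equivalent to the Hautus condition at all matrix frequencies, and is generic exactly when $2m>3n$.
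Finally, a system has only finitely many feedback classes nearby if and only if it is equivalent to a direct sum of explicit blocks of Fibonacci dimensions.
Such systems exist, and are then generic, exactly when $m/n$ exceeds the golden ratio.

\medskip
\noindent{\bf Key words.}
Multiplicative noise, backward-structured system, Hautus-type criteria, Rosenbrock theorem, flatness, Brunovsk\'y form.

\section{Introduction}

Throughout, $w_0,w_1,\ldots$ are independent real random variables with mean zero and variance one, $\cF_k$ is generated by $w_0,\ldots,w_k$, and $\cF_{-1}$ is trivial.
We study the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k(Cx_k+Du_k),\qquad x_0\in\R^n,
\end{equation}
with constant real coefficients and $\cF_{k-1}$-measurable controls $u_k\in\R^m$.
A feedback $u_k=\Theta x_k$ produces the closed loop
\begin{equation}\label{eq:closed}
x_{k+1}=(F+w_kG)x_k,\qquad F=A+B\Theta,\quad G=C+D\Theta .
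\end{equation}
We ask which pairs $(F,G)$ arise in this way, up to a change of coordinates, and to which normal forms feedback can bring \eqref{eq:sys}.

The controllability theory of such systems goes back to \citet{peng}, who identified the role of the condition $\rank D=n$.
Under this condition the noise coefficient can be taken as a new input $z$, which gives the backward-structured form
\begin{equation}\label{eq:back}
x_{k+1}=A_0x_k+B_0v_k+C_0z_k+w_kz_k,\qquad v_k\in\R^{m-n}.
\end{equation}
Gramian and Kalman criteria for \eqref{eq:back} are due to \citet{xu}.
For invertible $A_0$, \citet{zuo} obtained Hautus criteria for exact null controllability and $L^2$-stabilizability, following the continuous-time work of \citet{sun}.
\citet{lu} classified the controllability properties of It\^o systems with no rank assumption.
On the side of feedback, \citet{liu} related exact controllability to the assignment of the mean-square decay rate, and \citet{zhang} studied stabilizability through the spectrum of the closed-loop second-moment operator.

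For a deterministic pair $(A,B)$, the test of \citet{hautus} gives much more than controllability.
It is equivalent to pole assignability \citep{wonham}, to the existence of a normal form without continuous parameters \citep{brunovsky}, and to flatness \citep{fliess}.
The theorem of \citet{rosenbrock} then describes all closed loops up to similarity.
For a generic pair, they are the matrices with no eigenspace of dimension greater than $m$.
We are not aware of published counterparts of these structure theorems for \eqref{eq:sys} or \eqref{eq:back}.
The classical proofs use the Jordan and Kronecker forms, and no comparable form is available for the pair $(F,G)$.

We obtain such counterparts below.
In the presence of noise these properties are no longer equivalent, and each has its own rank test and its own threshold for the number of inputs.
The inputs are assumed nonredundant (Assumption~\ref{ass}), but $D$ may have any rank.
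Our results are the following.

\begin{enumerate}[(i)]
\item
We reduce equivalence under linear dynamic feedback to static equivalence of a computable core; see Theorem~\ref{thm:dyn}.
It follows that \eqref{eq:sys} is flat if and only if its Hautus matrix has full rank at every pair of matrix frequencies; see Theorem~\ref{thm:flat}.
Flatness is generic exactly when $2m>3n$.

\item
Our main result, Theorem~\ref{thm:main}, determines \emph{all} closed loops of every system that passes the two-frequency test \eqref{eq:two}.
They are the pairs whose common eigenspaces have dimension at most $m-n$.
The test requires $2m\ge3n$, is necessary in that range when complex pairs are admitted, and holds generically for $2m\ge3n+2$.
Under the test, every second-moment spectrum that occurs in dimension $n$ can be assigned; see Corollary~\ref{cor:spec}.
For all $m$, Theorem~\ref{thm:fixed} determines which fixed pairs can be assigned to a generic system.

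\item
We find all systems that admit a normal form without continuous parameters, in the sense that only finitely many feedback classes occur nearby.
They are the direct sums of blocks with $(n,m)=(1,2),(3,5),(8,13),\ldots$, and they are recognized by a rank inequality involving the golden ratio; see Theorem~\ref{thm:brun}.
\end{enumerate}

Several of the tools are classical.
The splitting in (i) is a concrete form of the decomposition of a module over a free algebra into a bound part and a free part \citep{cohn}.
In (ii) we use the Sylvester-equation approach of \citet{bhatta} and the maximal-rank argument of \citet{flanders}; the new step is Lemma~\ref{lem:key}.
The algebra behind (iii) is the theory of reflection functors \citep{bgp} and of generic quiver representations \citep{kac}; see also \citet{brambilla} for the Fibonacci blocks.
Our contribution there is to observe that eliminating the inputs, as in the passage to a backward structure, is such a reflection, and to derive the consequences for feedback.
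We give direct proofs throughout.

Section~\ref{sec:pre} introduces the pencil of a system and its Sylvester operator.
Sections~\ref{sec:flat}, \ref{sec:assign} and~\ref{sec:brun} treat (i), (ii) and (iii), respectively, and Section~\ref{sec:concl} records what remains open.

We use the following notation.
Elements of a dual space are written as rows.
A property is \emph{generic} if it holds on an open dense set of coefficients of the given dimensions.
For square matrices $F,G$ of the same order, put
\[
\mu(F,G)=\max_{\lambda\in\C^2}\dim_{\C}\big(\ker(F-\lambda_1I)\cap\ker(G-\lambda_2I)\big).
\]
We write $\varphi=(1+\sqrt5)/2$ and $\gamma=\varphi^2$, so that $\gamma=\varphi+1=3-\gamma^{-1}$.
The Fibonacci numbers are $f_0=0$, $f_1=1$, $f_2=1$, and so on.

\section{Preliminaries}\label{sec:pre}

In this section we eliminate the inputs and express feedback problems as linear algebra.
Inputs that affect neither the drift nor the noise can be discarded, so we make the following standing assumption.

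\begin{assumption}\label{ass}
The $2n\times m$ matrix $E=\binom BD$ has rank $m$.
\end{assumption}

\begin{definition}
\begin{enumerate}[(i)]
\item The systems \emph{feedback equivalent} to \eqref{eq:sys} are those with coefficients
\[
\big(T(A+B\Theta)T^{-1},\ TBS,\ T(C+D\Theta)T^{-1},\ TDS\big),
\]
where $T,S,\Theta$ are real and $T,S$ are invertible.
\item A pair $(F,G)$ of $n\times n$ matrices is \emph{assignable} over $\R$ (or $\C$) if there are real (or complex) matrices $\Theta$ and $T$, with $T$ invertible, such that
\[
(A+B\Theta)T=TF,\qquad (C+D\Theta)T=TG.
\]
\end{enumerate}
\end{definition}

A \emph{triple} of size $(n,r)$ is a family $L=(L_0,L_1,L_2)$ of linear maps from an $n$-dimensional space to an $r$-dimensional space.
Two triples are \emph{isomorphic} if they differ by changes of basis in these spaces.
A triple is \emph{admissible} if the block row $(L_1\ L_2)$ is surjective.

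Put $r=2n-m$, so that $n-r=m-n$.
Choose an $r\times2n$ matrix $(L_1\ L_2)$ with kernel $\im E$, and set $L_0=-L_1A-L_2C$.
We call this admissible triple the \emph{pencil} of \eqref{eq:sys}.
It satisfies
\begin{equation}\label{eq:graph}
\cG:=\{(x,Ax+Bu,Cx+Du):x\in\R^n,\ u\in\R^m\}=\ker(L_0\ L_1\ L_2).
\end{equation}
For $\lambda\in\C^2$ we write $L(\lambda)=L_0+\lambda_1L_1+\lambda_2L_2$.
For system \eqref{eq:back}, the pencil is $(-QA_0,\,Q,\,-QC_0)$, where $Q$ is surjective with kernel $\im B_0$.

\begin{lemma}\label{lem:dict}
Every real admissible triple is the pencil of a system, and two systems are feedback equivalent if and only if their pencils are isomorphic.
A feedback-invariant property is generic among systems if and only if it is generic among pencils.
A system has a neighbourhood meeting finitely many classes if and only if its pencil has one.
\end{lemma}

\begin{proof}
Consider the $(n+m)$-dimensional subspaces of $(\R^n)^3$ that project onto the first factor.
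They form an open subset of a Grassmannian.
Both $(A,B,C,D)\mapsto\cG$ and $L\mapsto\ker(L_0\ L_1\ L_2)$ are continuous open maps onto this set.
The space $\cG$ determines $L$ up to an invertible left factor.
It also determines $\im E$, and it determines $\binom AC$ up to a term $E\Theta$.
Finally, a change of state coordinates acts on $\cG$ by $\diag(T,T,T)$.
All the assertions follow.
\end{proof}

For matrices $F,G$ of any order $N$, define the \emph{Sylvester operator} on $n\times N$ matrices, and its adjoint on $N\times r$ matrices, by
\[
\cS_{F,G}(T)=L_0T+L_1TF+L_2TG,\qquad
\cS_{F,G}^*(Z)=ZL_0+FZL_1+GZL_2 .
\]
Thus $\tr(Z\,\cS_{F,G}(T))=\tr(\cS^*_{F,G}(Z)\,T)$.

\begin{lemma}\label{lem:syl}
The following statements hold over $\R$ and over $\C$.
\begin{enumerate}[(i)]
\item For $N=n$, the pair $(F,G)$ is assignable if and only if $\ker\cS_{F,G}$ contains an invertible matrix.
\item $\cS_{F,G}$ is surjective if and only if $\cS^*_{F,G}$ is injective, and if and only if
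\begin{equation}\label{eq:hautus}
\rank\begin{pmatrix}F^\top\otimes I_n-I_N\otimes A&I_N\otimes B\\ G^\top\otimes I_n-I_N\otimes C&I_N\otimes D\end{pmatrix}=2nN .
\end{equation}
\item Let $F,G$ be block upper triangular with diagonal blocks $(F_1,G_1)$ and $(F_2,G_2)$.
If $\cS_{F,G}$ is surjective, then so is $\cS_{F_1,G_1}$.
If $\cS_{F_2,G_2}$ is surjective, then every $T_1\in\ker\cS_{F_1,G_1}$ extends to some $(T_1\ T_2)\in\ker\cS_{F,G}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\cS_{F,G}(T)=L_1(TF-AT)+L_2(TG-CT)$.
Hence $\cS_{F,G}(T)=0$ if and only if $TF-AT=BU$ and $TG-CT=DU$ for some $U$.
Taking $\Theta=UT^{-1}$ gives (i).
The same identity shows that $\cS_{F,G}$ is surjective exactly when $(T,U)\mapsto(TF-AT+BU,\ TG-CT+DU)$ is surjective.
The matrix of this map is the one in \eqref{eq:hautus}, which gives (ii).
If $F_{12},G_{12}$ are the off-diagonal blocks, then
\[
\cS_{F,G}(T_1\ T_2)=\big(\cS_{F_1,G_1}(T_1)\quad \cS_{F_2,G_2}(T_2)+L_1T_1F_{12}+L_2T_1G_{12}\big),
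\]
which gives (iii).
\end{proof}

\section{Dynamic feedback and flatness}\label{sec:flat}

In this section we identify the property that the rank condition \eqref{eq:hautus} expresses.
We first describe the stochastic analogue of the forward shift, and then classify systems under the transformations that it generates.

Let $\cP$ be the space of real processes $y$ such that each $y_k$ is a polynomial in $w_0,\ldots,w_{k-1}$ of degree at most one in each variable.
It contains the components of all trajectories of \eqref{eq:closed}.
For two-valued noise it consists of all predictable processes.
Define two operators on $\cP$ by
\[
(\partial_1y)_k=\E(y_{k+1}\mid\cF_{k-1}),\qquad(\partial_2y)_k=\E(w_ky_{k+1}\mid\cF_{k-1}).
\]
Then $y_{k+1}=(\partial_1y)_k+w_k(\partial_2y)_k$.
For a word $s=s_0\cdots s_{k-1}$ over $\{1,2\}$, let $y[s]$ be the coefficient of $\prod_{i:s_i=2}w_i$ in $y_k$.
These monomials are orthonormal, so $y$ is identified with an arbitrary family of numbers $y[s]$, and $(\partial_ay)[s]=y[sa]$.

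By \eqref{eq:graph}, a process $x\in\cP^n$ solves \eqref{eq:sys} for some $u\in\cP^m$ if and only if $L(\partial)x=0$, where $L(\partial)=L_0+L_1\partial_1+L_2\partial_2$.
In coefficients this reads
\begin{equation}\label{eq:tree}
L_0x[s]+L_1x[s1]+L_2x[s2]=0\quad\text{for every word }s.
\end{equation}
We denote the space of these trajectories by $\cB(L)$.
The input is a linear function of $x,\partial_1x,\partial_2x$.
By admissibility, every element of $\cG$ occurs as $(x[\emptyset],x[1],x[2])$ for some $x\in\cB(L)$.

\begin{definition}
An \emph{operator} is a matrix of polynomials with constant real coefficients in the noncommuting variables $\partial_1,\partial_2$.
Two systems are \emph{dynamically equivalent} if operators define mutually inverse maps between their trajectory spaces.
A system is \emph{flat} if it is dynamically equivalent to a system of free integrators
\begin{equation}\label{eq:free}
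y_{k+1}=v_k+w_kz_k,\qquad y_k,v_k,z_k\in\R^p,
\end{equation}
whose trajectory space is $\cP^p$.
The process $y$ is then a \emph{flat output}.
\end{definition}

Thus a flat output can be prescribed arbitrarily in $\cP^p$, and finitely many conditional expectations then give the state and the control.
Define an increasing sequence of subspaces by
\begin{equation}\label{eq:N}
N_0=\{0\},\qquad N_{j+1}=\{\nu\in\R^n:\ L_1\nu,\,L_2\nu\in L_0N_j\}.
\end{equation}
It is constant from $j=n$ on.
The pencil induces an admissible triple $L^c:\R^n/N_n\to\R^r/L_0N_n$, which we call the \emph{core}.
Let $(n^c,r^c)$ be its size.
The core is \emph{reduced}, by which we mean that $\ker L^c_1\cap\ker L^c_2=\{0\}$.

\begin{lemma}\label{lem:split}
Let $p=(n-r)-(n^c-r^c)$.
A constant matrix maps $\cB(L)$ bijectively onto $\cB(L^c)\times\cP^p$, and the inverse map is given by an operator.
\end{lemma}

\begin{proof}
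Write $\R^n=X\oplus N'\oplus N''$, where $N''=N_1\cap\ker L_0$ and $N'\oplus N''=N_1$.
For $x=\xi+\nu'+\nu''$, the equation $L(\partial)x=0$ becomes $L(\partial)\xi+L_0\nu'=0$.
Let $\bar L$ be the triple induced from $\R^n/N_1\cong X$ to $\R^r/L_0N_1$, and let $J$ be a left inverse of $L_0|_{N'}$.
The equation is equivalent to
\[
\bar L(\partial)\xi=0,\qquad\nu'=-JL(\partial)\xi,
\]
with $\nu''$ arbitrary.
So $x\mapsto(\xi,\nu'')$ is a bijection onto $\cB(\bar L)\times\cP^{\dim N''}$ whose inverse is an operator.
Passing from $L$ to $\bar L$ lowers $n-r$ by $\dim N''$, and $\ker\bar L_1\cap\ker\bar L_2=N_2/N_1$.
Repeating the step at most $n$ times leads to $L^c$.
\end{proof}

\begin{remark}
The space $N_1$ consists of the vectors $\nu$ with $\binom\nu0,\binom0\nu\in\im E$.
After a static feedback, the $N_1$-component of the state therefore obeys \eqref{eq:free} and acts as an input for the other components.
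Each step in the proof removes such a layer of integrators.
\end{remark}

The next lemma shows that no further simplification is possible.

\begin{lemma}\label{lem:rigid}
Let $L,L'$ be admissible, with $L'$ reduced.
If an operator $H$ maps $\cB(L)$ into $\cB(L')$, then it agrees on $\cB(L)$ with a constant matrix $T$.
Moreover, $T$ vanishes on $\ker L_1\cap\ker L_2$.
\end{lemma}

\begin{proof}
Write $(Hx)[s]=\sum_tH_tx[st]$, a finite sum over words $t$.
Let $\cB_h$ consist of the $x\in\cB(L)$ with $x[s]=0$ for $|s|\le h$.
Let $h\ge0$ be the least integer such that $(Hx)[\emptyset]=0$ on $\cB_h$.

Suppose that $h\ge1$, and take $x\in\cB_{h-1}$ with $\nu:=(Hx)[\emptyset]\ne0$.
Fix $a\in\{1,2\}$.
Put $\tilde x[as]=x[s]$, and let all other coefficients of $\tilde x$ vanish.
Since $x[\emptyset]=0$, the process $\tilde x$ satisfies \eqref{eq:tree}, and it lies in $\cB_h$.
The coefficients of $H\tilde x$ at the words $\emptyset$, $a$ and $3-a$ are therefore $0$, $\nu$ and $0$.
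Equation \eqref{eq:tree} for $L'$ gives $L'_a\nu=0$.
This holds for both values of $a$, which is impossible because $L'$ is reduced.

Hence $h=0$, that is, $(Hx)[\emptyset]=Tx[\emptyset]$ for a matrix $T$.
For each word $s$, the family $t\mapsto x[st]$ also satisfies \eqref{eq:tree}, so $(Hx)[s]=Tx[s]$.
In particular, $\diag(T,T,T)$ maps $\cG$ into the corresponding space $\cG'$.
If $L_1\nu=L_2\nu=0$, then $(0,\nu,0)$ and $(0,0,\nu)$ lie in $\cG$.
Thus $L_1'T\nu=L_2'T\nu=0$, and $T\nu=0$.
\end{proof}

\begin{theorem}\label{thm:dyn}
Two systems are dynamically equivalent if and only if they have isomorphic cores and the same value of $m-n$.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:split}.
Conversely, by that lemma an equivalence gives mutually inverse operators between $\cB(L^c)\times\cP^p$ and $\cB(L'^c)\times\cP^{p'}$.
By Lemma~\ref{lem:rigid}, both are block triangular and act on the cores by constant matrices.
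These two matrices are inverse to each other and identify the spaces \eqref{eq:graph} of the cores.
Hence the cores are isomorphic.
The other diagonal blocks are mutually inverse operators between $\cP^p$ and $\cP^{p'}$.
They exchange the subspaces of processes that vanish for $k\ge1$, so $p=p'$.
The formula for $p$ now gives the equality of $m-n$.
\end{proof}

\begin{theorem}\label{thm:flat}
Under Assumption~\ref{ass}, the following statements are equivalent.
\begin{enumerate}[(i)]
\item System \eqref{eq:sys} is flat.
\item $N_n=\R^n$, where $N_j$ is defined by \eqref{eq:N}.
\item Condition \eqref{eq:hautus} holds for all complex matrices $F,G$ of all orders.
\item Condition \eqref{eq:hautus} holds for all real matrices $F,G$ of order at most $2n-m$.
\end{enumerate}
In this case there is a flat output $y=Hx$ with a constant $(m-n)\times n$ matrix $H$.
\end{theorem}

\begin{proof}
(i) $\iff$ (ii).
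System \eqref{eq:free} has zero core.
So the equivalence and the last assertion follow from Theorem~\ref{thm:dyn} and Lemma~\ref{lem:split}.

(ii) $\implies$ (iii).
Let $\cS^*_{F,G}(Z)=0$.
If $ZL_0N_j=\{0\}$ and $\nu\in N_{j+1}$, then $ZL_1\nu=ZL_2\nu=0$, and hence $ZL_0\nu=0$.
By induction, $ZL_1=ZL_2=0$.
Admissibility gives $Z=0$, and Lemma~\ref{lem:syl}(ii) applies.

(iii) $\implies$ (iv) is clear.

(iv) $\implies$ (ii).
Suppose that $n^c\ge1$.
The matrix $\binom{L_1^c}{L_2^c}$ is injective, so $1\le r^c\le r$ and there are real $F,G$ of order $r^c$ with $L^c_0+FL^c_1+GL^c_2=0$.
The quotient map $Z:\R^r\to\R^r/L_0N_n$ is then a nonzero solution of $\cS_{F,G}^*(Z)=0$, contrary to (iv).
\end{proof}

\begin{remark}
For the backward-structured system \eqref{eq:back}, recursion \eqref{eq:N} becomes
\[
N_{j+1}=(A_0N_j+\im B_0)\cap C_0^{-1}(A_0N_j+\im B_0),
\]
where $C_0^{-1}$ denotes the preimage.
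When $C_0=0$, this is Kalman's recursion.
In general $C_0$ cuts the subspaces down, whereas in the controllability recursion of \citet{zuo} it enlarges them.
\end{remark}

\begin{proposition}\label{prop:flatgen}
If $2m>3n$, a generic system is flat.
If $2m\le3n$, a generic system is its own core, and hence is not flat.
\end{proposition}

\begin{proof}
The inequality $2m>3n$ means $n>2r$.
If $n\le2r$, the matrix $\binom{L_1}{L_2}$ is generically injective, so $N_n=\{0\}$.

Let $n>2r$.
If the core is nonzero, the annihilator $U$ of $L_0N_n$ has dimension $k=r^c\ge1$, and $\dim\sum_aUL_a\le n^c\le2k$.
For fixed $U$, this says that a $3k\times n$ matrix has rank at most $2k$, a condition of codimension $k(n-2k)$ on $L$.
The spaces $U$ form a family of dimension $k(r-k)<k(n-2k)$.
So the pencils that are not flat lie in a proper algebraic subset.
\end{proof}

\section{Closed-loop assignment}\label{sec:assign}

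We now turn to the set of closed loops.
By Lemma~\ref{lem:syl}(i), the problem is to decide whether a linear space of matrices contains an invertible element.
A dimension count cannot settle this, since there are large spaces of singular matrices.
We will show that one test at scalar frequencies controls the problem for all pairs $(F,G)$ at once.

For $\lambda\in\C^2$, put $M(\lambda)=\binom{\lambda_1I-A}{\lambda_2I-C}$.
The \emph{two-frequency Hautus condition} is
\begin{equation}\label{eq:two}
\rank\begin{pmatrix}M(\lambda)&E&0\\ M(\lambda')&0&E\end{pmatrix}=4n
\qquad\text{for all distinct }\lambda,\lambda'\in\C^2 .
\end{equation}
It forces $2m\ge3n$.
Since $(L_1\ L_2)M(\lambda)=L(\lambda)$, it is equivalent to
\begin{equation}\label{eq:twoL}
\rank\begin{pmatrix}L(\lambda)\\L(\lambda')\end{pmatrix}=2r
\qquad\text{for all distinct }\lambda,\lambda'\in\C^2 .
\end{equation}
For system \eqref{eq:back}, it reads
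\[
\rank\begin{pmatrix}\lambda_1I-A_0-\lambda_2C_0&B_0&0\\ \lambda'_1I-A_0-\lambda'_2C_0&0&B_0\end{pmatrix}=2n .
\]

We begin with two observations on triples of row vectors.

\begin{lemma}\label{lem:rows}
\begin{enumerate}[(i)]
\item Suppose that \eqref{eq:two} holds.
If complex rows satisfy $\omega_0L_0+\omega_1L_1+\omega_2L_2=0$ and $\omega_0\ne0$, then $\omega_0,\omega_1,\omega_2$ are linearly independent.
\item Let $k\ge2$.
Every linear space of complex $3\times k$ matrices of dimension at least $k-1$ contains a nonzero matrix of rank at most two.
\end{enumerate}
\end{lemma}

\begin{proof}
(i).
Let $\Omega$ have the rows $\omega_0,\omega_1,\omega_2$.
If they are dependent, the columns of $\Omega$ lie in a plane of $\C^3$.
Since $\omega_0\ne0$, this plane has a basis $(1,\lambda)^\top,(1,\lambda')^\top$ with $\lambda\ne\lambda'$.
Write $\Omega=(1,\lambda)^\top\omega+(1,\lambda')^\top\omega'$.
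Then $\omega L(\lambda)+\omega'L(\lambda')=0$, and \eqref{eq:twoL} gives $\Omega=0$, a contradiction.

(ii).
The matrices of rank at most two form an algebraic cone of codimension $k-2$.
By the projective dimension theorem, it meets every linear space of dimension $k-1$ outside the origin.
\end{proof}

The following lemma is the central step.

\begin{lemma}\label{lem:key}
Suppose that \eqref{eq:two} holds, and let $F,G$ be complex matrices of any order.
Then $\cS^*_{F,G}$ is injective.
If its range contains a matrix $v\eta$ of rank one, where $v$ is a column and $\eta$ is a row, then $v$ is a common eigenvector of $F$ and $G$.
\end{lemma}

\begin{proof}
Let $Z$ have rank $k\ge1$, and suppose that $Y=\cS^*_{F,G}(Z)$ has rank at most one.
The space $\cH=\{\xi:\xi Y=0\}$ has codimension at most one, and
\begin{equation}\label{eq:rel}
(\xi Z)L_0+(\xi FZ)L_1+(\xi GZ)L_2=0,\qquad\xi\in\cH .
\end{equation}
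The three rows $\xi Z,\xi FZ,\xi GZ$ all lie in the $k$-dimensional row space of $Z$.

Suppose that $k\ge2$.
Then $\cH$ has a subspace of dimension $k-1$ on which $\xi\mapsto\xi Z$ is injective.
Express the three rows in a basis of the row space of $Z$.
This maps the subspace injectively into the $3\times k$ matrices.
By Lemma~\ref{lem:rows}(ii), there is $\xi\in\cH$ for which $\xi Z\ne0$ and the three rows are dependent.
This contradicts Lemma~\ref{lem:rows}(i).

Hence $k=1$, say $Z=v\omega$.
Now the three rows are always dependent, so Lemma~\ref{lem:rows}(i) gives $\xi v=0$ for all $\xi\in\cH$.
It follows that $\cH=\{\xi:\xi v=0\}$.
Thus $Y\ne0$, which proves injectivity, and $\im Y=\C v$.
Equation \eqref{eq:rel} reduces to
\[
\omega\,L(\xi Fv,\xi Gv)-\omega\,L(0,0)=0 .
\]
By \eqref{eq:twoL}, this forces $\xi Fv=\xi Gv=0$.
Since this holds whenever $\xi v=0$, both $Fv$ and $Gv$ lie in $\C v$.
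\end{proof}

\begin{theorem}[Stochastic Rosenbrock theorem]\label{thm:main}
Under Assumption~\ref{ass}, the following statements are equivalent.
\begin{enumerate}[(i)]
\item The two-frequency Hautus condition \eqref{eq:two} holds.
\item $2m\ge3n$, and a pair $(F,G)$ of complex $n\times n$ matrices is assignable over $\C$ if and only if $\mu(F,G)\le m-n$.
\end{enumerate}
In this case, a real pair is assignable over $\R$ if and only if $\mu(F,G)\le m-n$.
\end{theorem}

\begin{proof}
Put $p=m-n=n-r$.

(i) $\implies$ (ii).
By \eqref{eq:twoL}, $\dim\ker L(\lambda)=p$ for every $\lambda$.
Any $T\in\ker\cS_{F,G}$ maps the common eigenspace
\[
X_\lambda=\ker(F-\lambda_1I)\cap\ker(G-\lambda_2I)
\]
into $\ker L(\lambda)$.
So every assignable pair satisfies $\mu(F,G)\le p$.

Conversely, let $\mu(F,G)\le p$.
By Lemma~\ref{lem:key}, all Sylvester operators of the system are surjective.
Hence, by Lemma~\ref{lem:syl}(iii), every linear map $X_\lambda\to\ker L(\lambda)$ extends to an element of $\ker\cS_{F,G}$.
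Injectivity on $X_\lambda$ therefore defines a nonempty Zariski open subset of $\ker\cS_{F,G}$.
So does maximality of the rank.
Only finitely many $X_\lambda$ are nonzero, so we can choose $T\in\ker\cS_{F,G}$ that has maximal rank and is injective on every $X_\lambda$.

Suppose that $T$ is singular, and choose $v,\eta\ne0$ with $Tv=0$ and $\eta T=0$.
We claim that
\begin{equation}\label{eq:tangent}
\eta T'v=0\qquad\text{for every }T'\in\ker\cS_{F,G}.
\end{equation}
Indeed, choose bases in which $T=\diag(I_q,0)$, with $v$ the $(q+1)$st basis vector of the source and $\eta$ the $(q+1)$st coordinate of the target.
The leading minor of order $q+1$ of $T+tT'$ equals $t\,\eta T'v+O(t^2)$.
It vanishes identically by maximality of the rank, which proves \eqref{eq:tangent}.

By \eqref{eq:tangent}, the functional $T'\mapsto\tr(v\eta T')$ vanishes on $\ker\cS_{F,G}$.
Thus $v\eta$ lies in the range of $\cS^*_{F,G}$.
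By Lemma~\ref{lem:key}, $v$ belongs to some $X_\lambda$, which contradicts $Tv=0$.
So $T$ is invertible, and $(F,G)$ is assignable.

If $F,G$ are real, the complex kernel of $\cS_{F,G}$ is the complexification of the real kernel.
The determinant does not vanish identically on the former, and hence not on the latter.
This proves the last assertion.

(ii) $\implies$ (i).
We have $n/2\le p\le n$ and $\dim\ker L(\lambda)\ge p$.
On $\ker L(\lambda)$, the equation $E\Theta x=M(\lambda)x$ defines a linear map $\Theta$, which we extend to $\C^n$.
The resulting closed loop has a common eigenspace containing $\ker L(\lambda)$.
By (ii), $\dim\ker L(\lambda)=p$.

For $\lambda\ne\lambda'$, take the diagonal pair with $p$ diagonal entries $\lambda$ and $n-p$ diagonal entries $\lambda'$.
It is assignable by (ii), so $\ker L(\lambda)+\ker L(\lambda')=\C^n$.
The intersection of these kernels therefore has dimension $2p-n=n-2r$.
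This is \eqref{eq:twoL}.
\end{proof}

The proof is constructive.
One solves the linear equations $TF-AT=BU$ and $TG-CT=DU$, picks a generic solution, and sets $\Theta=UT^{-1}$.
If we ask only for the spectrum, as in Wonham's theorem, the restriction on $(F,G)$ disappears.

\begin{corollary}\label{cor:spec}
Suppose that \eqref{eq:two} holds, and let $F,G\in\R^{n\times n}$ be arbitrary.
There is a real $\Theta$ such that every continuous similarity invariant takes the same value at $(A+B\Theta,C+D\Theta)$ as at $(F,G)$.
In particular, this holds for the characteristic polynomial of the second-moment operator $P\mapsto F^\top PF+G^\top PG$ on symmetric matrices.
\end{corollary}

\begin{proof}
Put $p=m-n\ge n/2$ and $e=\mu(F,G)$.
By Theorem~\ref{thm:main}, we may assume that $e>p$.
A common eigenspace of dimension $e>n/2$ meets its complex conjugate, so its eigenvalue $\lambda$ is real.
In a real basis, $F$ and $G$ are thus block upper triangular with leading blocks $\lambda_1I_e$ and $\lambda_2I_e$.
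Let $F'$ be obtained by replacing $\lambda_1I_e$ with an upper triangular Jordan block with the same eigenvalue.
Then
\[
\mu(F',G)\le1+n-e\le n-p\le p,
\]
so $(F',G)$ is assignable.
The pairs $(F,G)$ and $(F',G)$ are block upper triangular with the same diagonal blocks, of sizes $1,\ldots,1,n-e$.
Under diagonal similarities both converge to the same block diagonal pair.
Hence their continuous invariants agree.
\end{proof}

\begin{proposition}\label{prop:twogen}
A generic system satisfies \eqref{eq:two} if $2m\ge3n+2$ or $(n,m)\in\{(1,2),(3,5)\}$.
In all other dimensions a generic system violates \eqref{eq:two}.
\end{proposition}

\begin{proof}
The rank in \eqref{eq:twoL} depends only on the line through $\lambda$ and $\lambda'$.
If $n\ge2r+2$, it drops on a fixed line only for a set of complex triples of codimension $n-2r+1\ge3$.
The lines form a two-dimensional family, so the exceptional triples lie in a proper algebraic subset.
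For $(n,r)=(1,0)$ there is nothing to check.
For $(n,r)=(3,1)$ the rows $L_0,L_1,L_2$ are generically independent.

If $n<2r$, condition \eqref{eq:twoL} is impossible.
In the remaining cases, either $(n,r)=(2,1)$, or $r\ge2$ and $n\in\{2r,2r+1\}$.
Generically $\binom{L_1}{L_2}$ has rank $2r$, so every nonzero relation $\sum_a\omega_aL_a=0$ has $\omega_0\ne0$.
These relations form a space of dimension at least $3r-n\ge\max(1,r-1)$.
Some nonzero relation has dependent rows: this is trivial for $r=1$, and it follows from Lemma~\ref{lem:rows}(ii) for $r\ge2$.
By Lemma~\ref{lem:rows}(i), condition \eqref{eq:two} fails.
\end{proof}

\begin{remark}
Condition \eqref{eq:twoL} is an affine version of a uniformity condition for Steiner bundles on the projective plane.
The bound $n\ge2r+2$ is known in that setting \citep{marchesi}.
\end{remark}

We close the section with a result valid for every $m$, in which the exceptional set of systems may depend on the target.
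Call $(F,G)$ \emph{observable from $p$ outputs} if there is a $p\times n$ matrix $H$ whose kernel contains no nonzero subspace invariant under both $F$ and $G$.
Equivalently, the rows of the matrices $HW$ span all rows, where $W$ runs over the words in $F$ and $G$.

\begin{theorem}\label{thm:fixed}
Let $0\le m\le2n$ and $F,G\in\R^{n\times n}$.
The following statements are equivalent.
\begin{enumerate}[(i)]
\item $(F,G)$ is assignable over $\R$ for a generic system.
\item $(F,G)$ is assignable over $\R$ for a set of systems of positive Lebesgue measure.
\item $m>n$, and $(F,G)$ is observable from $m-n$ outputs.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $p=m-n$.
The implication (i) $\implies$ (ii) is clear.

(ii) $\implies$ (iii).
The image of the map
\[
(T,\Theta,B,D)\longmapsto(TFT^{-1}-B\Theta,\ B,\ TGT^{-1}-D\Theta,\ D)
\]
has positive measure.
By Sard's theorem, it has a regular point at which Assumption~\ref{ass} holds.
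There the variations of $T$ and $\Theta$ produce all variations $(\dot A,\dot C)$.
A direct computation gives $(L_1\dot A+L_2\dot C)T=\cS_{F,G}(\dot T)$.
So, for this system, $\cS_{F,G}$ is surjective and its kernel contains the invertible matrix $T$.

Let $X\subset\C^n$ be a minimal nonzero invariant subspace of $(F,G)$, of dimension $d$.
The sum $\widehat X$ of all invariant subspaces isomorphic to $X$ is isomorphic to $X^e$ for some $e\ge1$.
By Lemma~\ref{lem:syl}(iii), the Sylvester operator of $(F,G)|_X$ is surjective, so its kernel has dimension $pd$.
Composing $T$ with the $e$ embeddings of $X$ gives $e$ independent elements of this kernel.
Hence $1\le e\le pd$.

By Burnside's theorem, $F$ and $G$ generate the algebra $\operatorname{End}(X)$.
So the module $\operatorname{End}(X)\cong X^d$ is observable from one output, the trace.
It follows that $\widehat X$, which embeds in $(X^d)^p$, is observable from $p$ outputs.
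Observability on $\widehat X$ is a Zariski open condition on $H$, and there are finitely many spaces $\widehat X$.
Thus one real $H$ works for all of them.
Its kernel contains no minimal invariant subspace, which proves (iii).

(iii) $\implies$ (i).
Perturbing $H$, we may assume that its rows $h_1,\ldots,h_p$ are independent.
By observability, they extend to a basis $h_1,\ldots,h_n$ in which, for each $i>p$, we have $h_i=h_jF$ or $h_i=h_jG$ for some $j<i$.
Let $L$ be the triple defined by the corresponding $r=n-p$ equations $x^i=\partial_1x^j$ or $x^i=\partial_2x^j$.
Their right-hand sides are distinct, so $L$ is admissible.
The equations are triangular, so $\cS_{F,G}$ is surjective.
Its kernel contains the invertible matrix with rows $h_i$.
By Cramer's rule, this element extends to an element of $\ker\cS_{F,G}$ depending rationally on $L$.
Its determinant is a nonzero rational function of $L$, which proves (i).
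\end{proof}

\section{Brunovsk\'y forms}\label{sec:brun}

In this section we iterate the elimination of the inputs.
This produces the building blocks of a normal form, together with a rank test for its existence.

Let $L$ be a triple of maps $V\to W$, over $\R$ or $\C$.
If the block row $V^3\to W$ is surjective, the three projections from its kernel to $V$ form a triple $L^+$.
If the block column $V\to W^3$ is injective, the three natural maps from $W$ to its cokernel form a triple $L^-$.
These are the reflections of \citet{bgp}.
They preserve direct sums and are inverse to each other up to isomorphism.
They change the size $(n,r)$ into $(3n-r,n)$ and $(r,3r-n)$, respectively.
By \eqref{eq:graph}, the pencil of \eqref{eq:sys} is $K^-$, where
\begin{equation}\label{eq:K}
K=\big((I\ \ 0),\ (A\ \ B),\ (C\ \ D)\big).
\end{equation}

Call a triple \emph{expanding} if
\[
\dim(UL_0+UL_1+UL_2)>\gamma\dim U\qquad\text{for every nonzero subspace }U\subset W^* .
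\]
Since $2<\gamma<3$, an expanding triple has $\omega L_0,\omega L_1,\omega L_2$ independent for every $\omega\ne0$.
In particular, it is admissible, and $L^+$ is defined.

\begin{lemma}\label{lem:reflect}
If $L^-$ is defined, then $L$ is expanding if and only if $L^-$ is expanding.
\end{lemma}

\begin{proof}
For a nonzero $U\subset W^*$, let $U'=\{\omega':\omega'L^-_a\in U\text{ for }a=0,1,2\}$.
The map $\omega'\mapsto(\omega'L^-_a)_a$ identifies $U'$ with the space of relations $\sum_a\omega_aL_a=0$ with all $\omega_a\in U$.
Hence $\dim\sum_aUL_a=3\dim U-\dim U'$.
Since $3-\gamma=\gamma^{-1}$, the triple $L$ is expanding if and only if
\begin{equation}\label{eq:UU}
\dim U>\gamma\dim U'\qquad\text{for every }U\ne\{0\}.
\end{equation}
If $L^-$ is expanding, then \eqref{eq:UU} follows from $U\supset\sum_aU'L_a^-$.
Conversely, given a nonzero space $U''$ of rows for $L^-$, put $U=\sum_aU''L^-_a$.
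Then $U\ne\{0\}$ and $U'\supset U''$, so \eqref{eq:UU} gives $\dim U>\gamma\dim U''$.
\end{proof}

Let $J_1$ be the triple of size $(1,0)$, and put $J_{j+1}=J_j^+$.
By Lemma~\ref{lem:reflect}, all $J_j$ are defined and expanding.
The size of $J_j$ is $(f_{2j},f_{2j-2})$.
Let $\Sigma_j$ be a system with pencil $J_j$.
It has $f_{2j}$ states and $f_{2j+1}$ inputs.
The block $\Sigma_1$ is the scalar integrator \eqref{eq:free}, and $\Sigma_2$ is
\[
x^0_{k+1}=v^0_k+w_kz^0_k,\qquad
x^1_{k+1}=-x^0_k-z^2_k+w_kz^1_k,\qquad
x^2_{k+1}=v^2_k+w_kz^2_k .
\]
Every block is backward-structured, since $\rank D=n$ is equivalent to surjectivity of $L_1$.

\begin{lemma}\label{lem:blocks}
The following statements hold over $\R$ and over $\C$.
\begin{enumerate}[(i)]
\item An indecomposable triple of size $(n,r)$ with $n>\gamma r$ is isomorphic to some $J_j$.
\item A triple is expanding if and only if it is a direct sum of triples $J_j$.
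Their multiplicities are unique.
\item Expanding triples exist in every size $(n,r)$ with $n>\gamma r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $n>\gamma r$ is equivalent to $r>\gamma(3r-n)$ and implies $r<n$.
Note also that the common kernel of $L_0,L_1,L_2$ splits off as a sum of copies of $J_1$.
We argue by induction on $n$ in each part.

(i).
If the common kernel is nonzero, then $L\cong J_1$.
Otherwise $L^-$ is defined.
It is indecomposable, because a decomposition of $L^-$ gives one of $L\cong(L^-)^+$.
By induction $L^-\cong J_j$, and so $L\cong J_{j+1}$.

(ii).
A nonzero summand of an expanding triple is expanding, so its size satisfies the inequality in (i).
This proves one direction.
Conversely, a sum of triples $J_j$ has the form $J_1^e\oplus\tilde L^+$, where $\tilde L$ is a smaller such sum.
Summands $J_1$ do not affect expansion, so Lemma~\ref{lem:reflect} applies.
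The number $e$ is the dimension of the common kernel.
The triple $\tilde L$ is recovered by dividing out this kernel and reflecting.
This gives uniqueness.

(iii).
If $n\ge3r$, take $J_1^{n-3r}\oplus J_2^r$.
Otherwise take $\tilde L^+$, with $\tilde L$ expanding of size $(r,3r-n)$.
\end{proof}

\begin{theorem}[Stochastic Brunovsk\'y theorem]\label{thm:brun}
Under Assumption~\ref{ass}, the following statements are equivalent.
\begin{enumerate}[(i)]
\item Some neighbourhood of $(A,B,C,D)$ meets only finitely many feedback classes.
\item System \eqref{eq:sys} is feedback equivalent to a direct sum $\Sigma_{\kappa_1}\oplus\cdots\oplus\Sigma_{\kappa_q}$.
\item For every nonzero real matrix $H$ with $n$ columns,
\begin{equation}\label{eq:golden}
\rank\begin{pmatrix}H&0\\HA&HB\\HC&HD\end{pmatrix}>\varphi^2\rank H .
\end{equation}
\end{enumerate}
The indices $\kappa_1\le\cdots\le\kappa_q$ are then complete feedback invariants.
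If $m>\varphi n$, one such feedback class is open and dense.
If $m<\varphi n$, no system satisfies these conditions.
\end{theorem}

\begin{proof}
(ii) $\iff$ (iii).
Condition (iii) says that the triple \eqref{eq:K} is expanding.
By Lemma~\ref{lem:reflect}, this means that the pencil is expanding.
Lemmas~\ref{lem:dict} and~\ref{lem:blocks}(ii) give the equivalence and the statement about the indices.

(iii) $\implies$ (i).
By compactness of the Grassmannians, (iii) is an open condition.
There are only finitely many sums of blocks with $n$ states.

(i) $\implies$ (ii).
Write the pencil as $L'\oplus L''$, where $L'$ is any indecomposable summand, of size $(n',r')$.
By the Krull--Schmidt theorem, nonisomorphic perturbations of $L'$ give nonisomorphic perturbations of $L'\oplus L''$.
So finitely many isomorphism classes cover a neighbourhood of $L'$, and one of them has dimension $3n'r'$.
Each class is an orbit of $GL_{n'}\times GL_{r'}$, in which the common scalars act trivially.
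Hence
\[
1\le n'^2+r'^2-3n'r'=(n'-\gamma r')(n'-\gamma^{-1}r').
\]
The summand $L'$ is admissible, so $r'\le2n'$ and the second factor is positive.
Thus $n'>\gamma r'$, and Lemma~\ref{lem:blocks}(i) shows that $L'$ is some $J_j$.

It remains to prove the last two assertions.
Taking $H=I$ in \eqref{eq:golden} gives $m>\varphi n$, which is equivalent to $n>\gamma r$.
Suppose that this inequality holds.
The complex expanding triples form a Zariski open set, because Grassmannians are projective.
By Lemma~\ref{lem:blocks}, this set is a nonempty finite union of orbits, so one orbit is Zariski open.
Its real points are open and dense among real triples.
They are expanding over $\R$ and have the same multiplicities, so they form a single real class.
\end{proof}

We finally compare these properties with exact null controllability, which requires that every initial state can be steered to zero in finitely many steps.

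\begin{corollary}\label{cor:chain}
Under Assumption~\ref{ass}, each property in the following table implies the next one, and none of the implications can be reversed.
\begin{center}
\begin{tabular}{ll}
\hline
Property & Generic exactly when\\
\hline
Brunovsk\'y form & $m>\varphi n$\\
Two-frequency condition \eqref{eq:two} & $2m\ge3n+2$, or $(n,m)=(1,2),(3,5)$\\
Flatness & $2m>3n$\\
Exact null controllability & $m>n$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
A sum of triples $J_j$ is expanding over $\C$.
Since $\gamma>2$ and $2\gamma>5$, it satisfies $\dim\sum_aUL_a=3\dim U$ whenever $\dim U\le2$.
Apply this to the span of $\omega,\omega'$ in a relation $\omega L(\lambda)+\omega'L(\lambda')=0$.
It gives $\omega+\omega'=0$ and $\lambda_a\omega+\lambda'_a\omega'=0$ for $a=1,2$.
For $\lambda\ne\lambda'$ this forces $\omega=\omega'=0$, which is \eqref{eq:twoL}.

Condition \eqref{eq:two} implies flatness by Lemma~\ref{lem:key} and Theorem~\ref{thm:flat}.

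Let the system be flat, and let $d$ be the degree of the operator that gives $x$ in terms of the flat output $y$.
Take any trajectory with the given initial state, and replace $y_k$ by zero for $k>d$.
The new trajectory has the same initial state and vanishes for $k>d$.
This proves exact null controllability.

The first three ranges come from Theorem~\ref{thm:brun} and Propositions~\ref{prop:twogen} and~\ref{prop:flatgen}.
If $m>n$, a generic system has the form \eqref{eq:back} with $A_0$ invertible and $(A_0,B_0)$ controllable.
By \citet[Theorem~3.14]{zuo}, such a system is exactly null controllable if the words in $A_0^{-1}$ and $A_0^{-1}C_0$, applied to $\im A_0^{-1}B_0$, span $\R^n$.
Here the powers of $A_0^{-1}$ already suffice.
If $m\le n$, the map $(x,u)\mapsto(Ax+Bu,Cx+Du)$ is generically injective.
Then $\E|x_{k+1}|^2\ge c\,\E|x_k|^2$ with $c>0$, so no nonzero state can be steered to zero.

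Generic systems with $(n,m)=(10,16)$, $(5,8)$ and $(2,3)$ show that the three implications are strict.
\end{proof}

\section{Conclusion}\label{sec:concl}

For linear systems with one scalar multiplicative noise, controllability is the weakest of four properties that we have compared.
Flatness is decided by the Hautus matrix at matrix frequencies.
When $2m\ge3n$, a test at two scalar frequencies decides whether the complex closed loops are exactly the pairs with common eigenspaces of dimension at most $m-n$.
A rank inequality with the golden ratio decides the existence of a Brunovsk\'y form.
Theorems~\ref{thm:main}, \ref{thm:fixed} and~\ref{thm:brun} involve only the coefficients, so they also hold for the It\^o system $dx=(Ax+Bu)\,dt+(Cx+Du)\,dW$.

For $n<m<3n/2$, our assignment result treats one target at a time, and we have not determined the full set of closed loops of a given system.
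Systems with several independent noises are not treated here.

\end{document}
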